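# Spin alignment for Schatten norms of every real order above an explicit threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each state in a mixture consists of a freely chosen state on some of $n$ qudits and a fixed state $Q$ on each of the others. The spin alignment problem asks whether the mixture is least dispersed when all free qudits are prepared in a maximal eigenvector of $Q$. Alhejji and Knill proved that this choice maximizes every Schatten norm of integer order. We extend their theorem to real orders $p$ in two ranges, for arbitrary local dimension, arbitrary mixing weights and arbitrarily entangled free states. The first range does not depend on $n$. If the two largest eigenvalues of $Q$ satisfy $\lambda_1>\lambda_2$, alignment is optimal for all $p\ge 2+1/\sqrt{\ln(\lambda_1/\lambda_2)}$. If $\lambda_1\ge\frac65\lambda_2$, it is optimal for all $p\ge2$. The second range does not depend on $Q$: alignment is always optimal for $p\ge n+1$. In this range we also prove a higher-order version of the majorization conjecture, whose original form is known to be false. Orders $1<p<2$ and the von Neumann entropy are not settled here.

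## I. Introduction

The Schatten norms $\|X\|_p=(\operatorname{tr}X^p)^{1/p}$ of a quantum state $X$ measure how concentrated its spectrum is. For $p>1$, maximizing $\|X\|_p$ is the same as minimizing the Rényi entropy of order $p$. If $X$ is a mixture and $p$ is an integer, then $\operatorname{tr}X^p$ expands into traces of products of the states being mixed, and these can be bounded one at a time. Other orders have no such expansion. Nor do inequalities at all integer orders imply inequalities between them.

**Example I.1.** Let $u=(10,9,2,1)/22$ and $v=(11,7,4,0)/22$. The exponential sum $\|v\|_p^p-\|u\|_p^p$ vanishes at $p=1,2,3$ and is positive for large $p$. Its coefficients change sign three times, so by the rule of signs these zeros are simple and there are no others. Hence $\|u\|_p\le\|v\|_p$ for every positive integer $p$, while $\|u\|_p>\|v\|_p$ for $2<p<3$.

We study non-integer orders for the spin alignment problem, which Leditzky et al. [1] posed in their work on the quantum capacity of platypus channels. It concerns the $n$-qudit states

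$$
X=\sum_{I\subseteq[n]}\mu_I\,\rho_I\otimes Q^{\otimes I^c},
\qquad
X_\star=\sum_{I\subseteq[n]}\mu_I\,|q_1\rangle\langle q_1|^{\otimes I}\otimes Q^{\otimes I^c}.
\tag{1.1}
$$

Here $\mu$ is a probability measure, the states $\rho_I$ are free, and $Q$ is a fixed state with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and maximal eigenvector $|q_1\rangle$. They conjectured that $X_\star$ has the least von Neumann entropy, and they proved that it has the largest Schatten 2-norm. Alhejji and Knill [2] proved that

$$
\|X\|_p\le\|X_\star\|_p
\tag{1.2}
$$

for all positive integers $p$, and listed non-integer orders as their first open problem.

They also conjectured that $X_\star$ majorizes $X$, which would give Eq. (1.2) for every $p\ge1$. Majorization holds for classical free states [2], for $n=2$ [3], and in certain cases with two summands [2, 4]. However, Song and Chen [5] showed that it fails for three qubits. Mitra [6] proved that $X_\star$ minimizes the Rényi entropies of orders in $[0,2]$ when $n=3$, and more generally when each qudit lies in at most three proper subsets of positive weight. Ref. [6] also reports a three-qubit proof by OpenRSI-Physics, and a result of Tripodo on the von Neumann entropy of independently selected qubits. Related inequalities hold for products of depolarizing channels, where the free states are marginals of one state [7, 8].

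Where these works reach non-integer orders, they restrict $n$, $\mu$ or the free states. We make no such restriction, and prove Eq. (1.2) in each of the following cases.

1. The order is $p\ge2$ and $(\lambda_1/\lambda_2)^{\lfloor m^2/4\rfloor}\ge 6/5$, where $m=\lfloor p\rfloor$ (Thm. IV.4). Thus every $Q$ with a simple largest eigenvalue has a threshold that serves for all $n$ and $\mu$. For a qubit with $\lambda_1\ge6/11$, all real $p\ge2$ are covered.
2. The state $Q$ is arbitrary and $p\ge\ell+1$, where $\ell\le n$ depends only on the support of $\mu$ (Thm. IV.6 and Cor. IV.7). In this case we also prove $\operatorname{tr}(X-\gamma)_+^p\le\operatorname{tr}(X_\star-\gamma)_+^p$ for all $\gamma\ge0$. With $p=1$, these inequalities would be the majorization conjecture.

Both proofs build on the overlap lemma of Ref. [2]. In the first, we expand only the integer part of the power $X^p$. The factors of $Q$ in the resulting products damp misaligned qudits, and an estimate on random unions shows that this damping controls the fractional power. In the second, we use an expansion in divided differences that terminates after $\ell$ steps. Pólya's criterion then writes each term as an average of products to which the overlap lemma applies.

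Sec. II collects notation and standard facts. Sec. III sets up the problem and defines $\ell$. The results are stated and proved in Sec. IV, and Sec. V describes what remains open. Three auxiliary lemmas are proved in Apps. A–C.

## II. Mathematical preliminaries

Let $[n]=\{1,\dots,n\}$, let $d\ge2$, and write $Q=\sum_{a=1}^d\lambda_a|q_a\rangle\langle q_a|$ with $\lambda_1\ge\dots\ge\lambda_d$. If $\lambda_2=0$, we read $\lambda_1/\lambda_2$ as $\infty$. For $J\subseteq[n]$ and a string $x\in[d]^J$, put $|x\rangle=\bigotimes_{i\in J}|q_{x_i}\rangle$. The restriction of $x$ to $I\subseteq J$ is $x_I$, and its set of *excited* qudits is

$$
E(x)=\{i\in J: x_i\ne1\}.
$$

An operator *on* $K\subseteq[n]$ acts on the qudits in $K$. An operator on the empty set is a scalar. In products, operators are extended by the identity as needed, but the trace norm $\|\cdot\|_1$ of an operator on $K$ is always computed on $K$. The operator norm is $\|\cdot\|$, and $v_+=\max(v,0)$. If $Y$ is an operator on $[n]$ and $x\in[d]^{K^c}$, then $\langle x|Y|x\rangle$ is an operator on $K$.

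Let $0<\theta<1$. We use two standard facts [9, Ch. V]. First, $0\le A\le B$ implies $A^\theta\le B^\theta$. Second, $V^*A^\theta V\le(V^*AV)^\theta$ for $A\ge0$ and every isometry $V$. Together they give, for positive definite $D$,

$$
\|D\,V^*A^\theta V\,D\|\le\|D^{1/\theta}\,V^*AV\,D^{1/\theta}\|^\theta .
\tag{2.1}
$$

Indeed, if the right side is $c^\theta$, then $V^*AV\le cD^{-2/\theta}$, and so $V^*A^\theta V\le c^\theta D^{-2}$. When $V$ is the identity, this is the Cordes inequality [10].

For $f\in C^k[0,\infty)$, the divided difference of order $k$ is given by the Hermite–Genocchi formula [11]

$$
f[\alpha_0,\dots,\alpha_k]=\int_{\tau_j\ge0,\ \sum_j\tau_j\le1}
f^{(k)}\Big(\big(1-\textstyle\sum_{j=1}^k\tau_j\big)\alpha_0+\sum_{j=1}^k\tau_j\alpha_j\Big)\,d\tau_1\cdots d\tau_k ,
\tag{2.2}
$$

with $f[\alpha_0]=f(\alpha_0)$. For $f\in C^{k+1}[0,\infty)$ it satisfies

$$
f[\alpha_0,\dots,\alpha_{k-1},v]=f[\alpha_0,\dots,\alpha_k]+(v-\alpha_k)\,f[\alpha_0,\dots,\alpha_k,v].
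\tag{2.3}
$$

A positive semidefinite operator may be substituted for $v$ by the functional calculus.

## III. Spin alignment problems and the depth of a measure

Following Ref. [2], we call $X$ in Eq. (1.1) an *alignment operator*. Throughout, $n$, $d$, $\mu$ and the states $\rho_I$ are arbitrary. In particular, the $\rho_I$ may be mixed or entangled, and their marginals need not agree.

It is convenient to scale the largest eigenvalue of $Q$ to one. Define

$$
W=Q/\lambda_1,\qquad \nu_I=\mu_I\lambda_1^{\,n-|I|},\qquad T_I=\rho_I\otimes W^{\otimes I^c},
$$

so that $X=\sum_I\nu_IT_I$. For a string $x\in[d]^J$ and a set $U\subseteq[n]$, put

$$
w(x)=\prod_{i\in J}\frac{\lambda_{x_i}}{\lambda_1},
\qquad
h(U)=\sum_{I:\,I\cap U=\emptyset}\nu_I .
$$

Padding a string with the letter $1$ changes neither $w$ nor $E$. The aligned operator is diagonal:

$$
X_\star|x\rangle=w(x)\,h(E(x))\,|x\rangle,\qquad x\in[d]^n .
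\tag{3.1}
$$

The proofs use only that $\nu_I\ge0$, $0\le W\le\mathbb 1$ and $W|q_1\rangle=|q_1\rangle$, and not that $\operatorname{tr}X=1$. The inequalities to be proved are continuous in $W$ and $\nu$. By slightly raising the zero eigenvalues of $W$, we may and do assume that $W$ is invertible.

A *word* is a sequence $\mathbf I=(I_1,\dots,I_k)$ of subsets of $[n]$. For a word, write

$$
\nu_{\mathbf I}=\nu_{I_1}\cdots\nu_{I_k},\qquad K_0=\emptyset,\qquad K_j=I_1\cup\dots\cup I_j .
$$

**Definition III.1.** (Depth) A word is a *chain* if $I_j\in\operatorname{supp}(\mu)$ and $I_j\not\subseteq K_{j-1}$ for every $j$. The empty word is a chain. The *depth* $\ell$ of $\mu$ is the greatest length of a chain.

Each entry of a chain adds a new qudit, so $\ell\le n$. The depth is also at most the number of nonempty sets in $\operatorname{supp}(\mu)$. If each of these sets omits at most $c$ qudits, then $\ell\le c+1$, whatever the value of $n$.

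## IV. Results

### A. First observations

We begin with a refinement of the overlap bound of Ref. [2]. It retains factors of $W$ at the two ends of a product.

**Lemma IV.1.** *Let $\mathbf I$ be a word of length $m$, and let $1\le s\le m$. Let $K$ be the union of all its entries, $L$ the union of the first $s$, and $L'$ the union of the last $s$. Define operators on $K$ by*

$$
D=(W^s)^{\otimes K\setminus L}\otimes\mathbb 1_L,\qquad D'=(W^s)^{\otimes K\setminus L'}\otimes\mathbb 1_{L'} .
$$

*Then there is an operator $R$ on $K$ with $\|R\|_1\le1$ such that*

$$
T_{I_1}\cdots T_{I_m}=DRD'\otimes(W^m)^{\otimes K^c}.
$$

*Proof.* Regard $T_{I_j}$ as the product of $\rho_{I_j}$ and one factor $W_i$ for each qudit $i\notin I_j$. The factor $W_i$ commutes with every other factor, except possibly the $\rho_{I_j}$ with $i\in I_j$. The qudits outside $K$ therefore contribute $(W^m)^{\otimes K^c}$.

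If $i\in K\setminus L$, at least $s$ factors $W_i$ precede the first state acting on $i$. Move $s$ of them to the far left. If $i\in K\setminus L'$, at least $s$ factors $W_i$ follow the last state acting on $i$. Move $s$ of them to the far right. This produces $D$ and $D'$.

Absorb each remaining $W_i$, $i\in K$, into a nearest $\rho_{I_j}$ with $i\in I_j$. What is left is a product $R=R_1\cdots R_m$, where $R_j$ is an operator on $I_j$ with $\|R_j\|_1\le1$. Repeated use of Lem. A.1 gives $\|R\|_1\le1$. ∎

The second observation is an expansion of $f(X)$ in which only chains occur. For $K\subseteq[n]$, let

$$
X_K=\sum_{I\subseteq K}\nu_IT_I=A_K\otimes W^{\otimes K^c},
\qquad
A_K=\sum_{I\subseteq K}\nu_I\,\rho_I\otimes W^{\otimes K\setminus I}.
$$

Then

$$
0\le A_K\le a_K\mathbb 1,\qquad\text{where } a_K=\sum_{I\subseteq K}\nu_I .
\tag{4.1}
$$

Let $\Pi^K_\alpha$ be the spectral projector of $X_K$ for the eigenvalue $\alpha$.

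**Lemma IV.2.** *Let $\mu$ have depth $\ell$ and let $f\in C^\ell[0,\infty)$. Then $f(X)=\sum_{\mathbf I}\nu_{\mathbf I}\Theta_{\mathbf I}$, where the sum is over chains and, for a chain of length $k$,*

$$
\Theta_{\mathbf I}=\sum_{\alpha_0,\dots,\alpha_k}f[\alpha_0,\dots,\alpha_k]\;
\Pi^{K_0}_{\alpha_0}T_{I_1}\Pi^{K_1}_{\alpha_1}\cdots T_{I_k}\Pi^{K_k}_{\alpha_k}.
\tag{4.2}
$$

*Proof.* For a chain of length $k$ and any $\alpha_0,\dots,\alpha_{k-1}\ge0$, we claim that

$$
f[\alpha_0,\dots,\alpha_{k-1},X]
=\sum_{\alpha_k}f[\alpha_0,\dots,\alpha_k]\,\Pi^{K_k}_{\alpha_k}
+\sum_{\substack{I\in\operatorname{supp}(\mu)\\ I\not\subseteq K_k}}\nu_I\sum_{\alpha_k}\Pi^{K_k}_{\alpha_k}T_I\,f[\alpha_0,\dots,\alpha_k,X].
$$

If $k<\ell$, put $v=X$ in Eq. (2.3), multiply on the left by $\Pi^{K_k}_{\alpha_k}$, and sum over $\alpha_k$. The claim follows because $\Pi^{K_k}_{\alpha_k}(X-\alpha_k)=\Pi^{K_k}_{\alpha_k}(X-X_{K_k})$. If $k=\ell$, the chain cannot be extended. The second sum is then empty and $X=X_{K_k}$, so the claim is the spectral theorem.

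Starting with the empty chain, substitute this identity into itself until no occurrence of $X$ remains. ∎

### B. The case where $Q$ has a simple largest eigenvalue

We first prove Eq. (1.2) under a scalar condition that does not involve $n$, $d$ or $\mu$. We then simplify the condition.

**Proposition IV.3.** *Let $s,t$ be positive integers, let $0<\theta<1$, and put $m=s+t$ and $p=m+\theta$. Suppose that $\lambda_2\le r\lambda_1$ with $0<r<1$, and that $\varepsilon=r^{p-1}$ and $\eta=r^{2s/\theta}$ satisfy*

$$
\varepsilon^{t/(1-\theta)}+\eta^{t/(1-\theta)}\le1 .
\tag{4.3}
$$

*Then $\operatorname{tr}X^p\le\operatorname{tr}X_\star^p$.*

*Proof.* By continuity, we may assume $\nu_\emptyset>0$, so that $h>0$. In this proof $\mathbf I$ ranges over all words of length $m$, and $K,L,D,D',R$ are the objects attached to $\mathbf I$ by Lem. IV.1.

*Step 1: expanding the integer power.* For $x\in[d]^{K^c}$, let $Y_x=\langle x|X^\theta|x\rangle\ge0$. By Lem. IV.1,

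$$
\operatorname{tr}X^p=\operatorname{tr}(X^mX^\theta)=\sum_{\mathbf I}\nu_{\mathbf I}\sum_{x\in[d]^{K^c}}w(x)^m\operatorname{tr}(DRD'Y_x).
$$

Since $\|R\|_1\le1$,

$$
|\operatorname{tr}(DRD'Y_x)|\le\|D'Y_xD\|\le\|D'Y_x^{1/2}\|\,\|Y_x^{1/2}D\|
\le\tfrac12\|D'Y_xD'\|+\tfrac12\|DY_xD\| .
$$

Reversing a word preserves $\nu_{\mathbf I}$ and $K$, and exchanges $D$ with $D'$. The last two terms therefore contribute equally to the sum over words. Eq. (2.1), with the isometry $V=\mathbb 1_K\otimes|x\rangle$, now gives

$$
\operatorname{tr}X^p\le\sum_{\mathbf I}\nu_{\mathbf I}\sum_{x\in[d]^{K^c}}w(x)^m\,
\big\|D^{1/\theta}\langle x|X|x\rangle D^{1/\theta}\big\|^\theta .
\tag{4.4}
$$

*Step 2: passing to the diagonals of the free states.* For $J\subseteq[n]$, let $\pi_J(y)=\langle y|\rho_J|y\rangle$. This is a probability distribution on $[d]^J$. We have

$$
\langle x|T_J|x\rangle=w(x_{K^c\setminus J})\;\langle x_{J\setminus K}|\rho_J|x_{J\setminus K}\rangle\otimes W^{\otimes K\setminus J}.
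$$

After conjugation by the product operator $D^{1/\theta}$, the factor on $K\setminus J$ is still a contraction. The factor on $J\cap K$ is positive semidefinite, so its norm is at most its trace. In that trace, each excited qudit in $K\setminus L$ carries a weight at most $r^{2s/\theta}=\eta$. By the triangle inequality, the norm in Eq. (4.4) is thus at most

$$
N(\mathbf I,x)=\sum_J\nu_J\,w(x_{K^c\setminus J})
\sum_{\substack{y\in[d]^J\\ y_{J\setminus K}=x_{J\setminus K}}}\pi_J(y)\,\eta^{|E(y)\cap(K\setminus L)|}.
\tag{4.5}
$$

*Step 3: linearizing at the aligned spectrum.* Let $Z(x)=w(x)h(E(x))>0$. Concavity gives $N^\theta\le(1-\theta)Z^\theta+\theta Z^{\theta-1}N$. Hence

$$
\operatorname{tr}X^p\le(1-\theta)\Sigma_0+\theta\Sigma_1,
\tag{4.6}
$$

where

$$
\Sigma_0=\sum_{\mathbf I}\nu_{\mathbf I}\sum_{x\in[d]^{K^c}}w(x)^p\,h(E(x))^\theta,
\qquad
\Sigma_1=\sum_{\mathbf I}\nu_{\mathbf I}\sum_{x\in[d]^{K^c}}\frac{w(x)^{p-1}N(\mathbf I,x)}{h(E(x))^{1-\theta}} .
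$$

In $\Sigma_0$, pad $x$ with the letter $1$ on $K$. A given string $x\in[d]^n$ then occurs with exactly those words whose entries all avoid $E(x)$. These words have total weight $h(E(x))^m$. By Eq. (3.1), $\Sigma_0=\operatorname{tr}X_\star^p$. It remains to show that $\Sigma_1\le\operatorname{tr}X_\star^p$.

*Step 4: summing over words.* Insert Eq. (4.5) and write $\Sigma_1=\sum_J\nu_J\sum_y\pi_J(y)\,\Sigma_{J,y}$. Fix $J$ and $y$. For a given word, the strings $x\in[d]^{K^c}$ that agree with $y$ on $J\setminus K$ correspond bijectively to the strings $z\in[d]^{J^c}$ with $E(z)\cap K=\emptyset$. Here $z$ is $x_{K^c\setminus J}$ padded with the letter $1$. Under this correspondence,

$$
w(x_{K^c\setminus J})=w(z),\qquad
w(x)\le w(z)\,r^{|E(y)\setminus K|},\qquad
E(x)=E(z)\cup(E(y)\setminus K).
$$

Therefore

$$
\Sigma_{J,y}\le\sum_{z\in[d]^{J^c}}w(z)^p\sum_{\mathbf I:\,K\cap E(z)=\emptyset}\nu_{\mathbf I}\,
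\frac{\varepsilon^{|E(y)\setminus K|}\,\eta^{|E(y)\cap(K\setminus L)|}}{h\big(E(z)\cup(E(y)\setminus K)\big)^{1-\theta}} .
\tag{4.7}
$$

Fix $z$ as well. Draw $I_1,\dots,I_m$ independently from the sets $I$ that avoid $E(z)$, with probabilities $\nu_I/h(E(z))$. The probability that one such set avoids a given set $U$ is

$$
g(U)=h(E(z)\cup U)/h(E(z)).
$$

The inner sum in Eq. (4.7) then equals

$$
h(E(z))^{p-1}\;\mathbb E\left[\frac{\varepsilon^{|U|}\,\eta^{|F\setminus U|}}{g(U)^{1-\theta}}\right],
\qquad F=E(y)\setminus L,\quad U=E(y)\setminus K .
$$

Condition on $I_1,\dots,I_s$. This fixes $F$, and $U$ is the part of $F$ missed by the remaining $t$ sets. By Lem. B.1 with $\kappa=1-\theta$, and by Eq. (4.3), the conditional expectation is at most one.

The resulting bound on $\Sigma_{J,y}$ does not depend on $y$. Since each $\pi_J$ sums to one,

$$
\Sigma_1\le\sum_J\nu_J\sum_{z\in[d]^{J^c}}w(z)^p\,h(E(z))^{p-1}
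=\sum_{x\in[d]^n}w(x)^p\,h(E(x))^p=\operatorname{tr}X_\star^p .
$$

Together with Eq. (4.6), this proves the proposition. ∎

**Theorem IV.4.** *Let $p\ge2$ be real and let $m=\lfloor p\rfloor$. If*

$$
\left(\frac{\lambda_1}{\lambda_2}\right)^{\lfloor m^2/4\rfloor}\ge\frac65,
\tag{4.8}
$$

*then for every $n$, every $\mu$ and every tuple of states $(\rho_I)_{I\subseteq[n]}$,*

$$
\Big\|\sum_{I\subseteq[n]}\mu_I\,\rho_I\otimes Q^{\otimes I^c}\Big\|_p
\le
\Big\|\sum_{I\subseteq[n]}\mu_I\,|q_1\rangle\langle q_1|^{\otimes I}\otimes Q^{\otimes I^c}\Big\|_p .
$$

*Proof.* We may assume that $\theta=p-m$ is positive, since the case $\theta=0$ follows by continuity. Take $s=\lfloor m/2\rfloor$ and $t=\lceil m/2\rceil$, so that $st=\lfloor m^2/4\rfloor$. Put $r=(5/6)^{1/(st)}$. Eq. (4.8) says that $\lambda_2\le r\lambda_1$.

Since $p-1\ge2s-1+\theta\ge s(1+\theta)$, the left side of Eq. (4.3) is at most

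$$
\left(\tfrac56\right)^{(1+\theta)/(1-\theta)}+\left(\tfrac56\right)^{2/(\theta(1-\theta))}.
$$

If $\theta\le1/4$, the exponents are at least $1$ and $10$. The sum is then below $\frac56+\frac16$, because $5^{10}<6^9$. If $\theta\ge1/4$, the exponents are at least $5/3$ and $8$. The sum is then below $\frac34+\frac14$, because $(5/6)^5<27/64$ and $(5/6)^4<1/2$. In both cases Prop. IV.3 applies. ∎

**Corollary IV.5.** *Eq. (1.2) holds for all $n$, $\mu$ and $(\rho_I)_{I\subseteq[n]}$ in each of the following cases:*

1. *$\lambda_1\ge\frac65\lambda_2$ and $p\ge2$;*
2. *$\lambda_1>\lambda_2$ and $p\ge2+1/\sqrt{\ln(\lambda_1/\lambda_2)}$.*

*Proof.* In the first case, use $\lfloor m^2/4\rfloor\ge1$. In the second, we may assume $\lambda_2>0$. Put $\Delta=\ln(\lambda_1/\lambda_2)$. Then $m>1+\Delta^{-1/2}$, so

$$
\Delta\lfloor m^2/4\rfloor\ge\Delta(m^2-1)/4>1/4>\ln(6/5).
$$

Thus Eq. (4.8) holds. ∎

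For example, Eq. (4.8) shows that $\lambda_1\ge1.1\,\lambda_2$ suffices for all $p\ge3$, and that $\lambda_1\ge1.01\,\lambda_2$ suffices for all $p\ge9$.

### C. The case of arbitrary $Q$

When $\lambda_1=\lambda_2$, the factors of $W$ no longer damp every excitation. We turn instead to Lem. IV.2 and show that alignment maximizes each of its terms.

**Theorem IV.6.** *Let $Q$ be any state and let $\mu$ have depth $\ell$. Suppose that $f\in C^\ell[0,\infty)$ and that each of $f',\dots,f^{(\ell)}$ is nonnegative, nondecreasing and convex. Then for every tuple of states $(\rho_I)_{I\subseteq[n]}$,*

$$
\operatorname{tr}f(X)\le\operatorname{tr}f(X_\star).
$$

*Proof.* In Lem. IV.2, the empty chain contributes $f(X_\emptyset)$, which does not depend on the free states. Fix a chain $\mathbf I$ of length $k\ge1$ and put $K=K_k$. It suffices to prove that

$$
|\operatorname{tr}\Theta_{\mathbf I}|\le\sum_{z\in[d]^{K^c}}w(z)^k\,
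f\big[w(z)a_{K_0},\dots,w(z)a_{K_k}\big],
\tag{4.9}
$$

and that $\operatorname{tr}\Theta_{\mathbf I}$ equals the right side for the aligned tuple.

*Step 1: removing the qudits that the chain has not yet reached.* Let $P^j_\beta$ be the spectral projectors of $A_{K_j}$, and let $S_j=\rho_{I_j}\otimes W^{\otimes K_j\setminus I_j}$. Both are operators on $K_j$. For $x\in[d]^n$ and $0\le j\le k$, put $c_j=c_j(x)=w(x_{K_j^c})>0$.

Consider the projector $|x_{K_j^c}\rangle\langle x_{K_j^c}|$. It fixes $\langle x|$, and it commutes with $T_{I_i}$, $\Pi^{K_i}_\alpha$, $S_i$ and $P^i_\beta$ for all $i\le j$. On its range, $T_{I_j}$ acts as $c_jS_j$ and $X_{K_j}$ acts as $c_jA_{K_j}$. Also, $A_{K_0}$ is the scalar $\nu_\emptyset$. Eq. (4.2) therefore gives

$$
\langle x|\Theta_{\mathbf I}|x\rangle=\sum_{\beta_1,\dots,\beta_k}c_1\cdots c_k\,
f[c_0\nu_\emptyset,c_1\beta_1,\dots,c_k\beta_k]\;
\langle x_K|S_1P^1_{\beta_1}\cdots S_kP^k_{\beta_k}|x_K\rangle .
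\tag{4.10}
$$

*Step 2: the aligned tuple.* Let $e_J=|q_1\rangle\langle q_1|^{\otimes J}$. For the aligned tuple, $e_{K_{j-1}}S_j=e_{K_j}$ and $e_{K_j}A_{K_j}=a_{K_j}e_{K_j}$. By induction, the operator product in Eq. (4.10) equals $e_K$ if $\beta_j=a_{K_j}$ for all $j$, and vanishes otherwise. Summing over $x$ gives the right side of Eq. (4.9).

*Step 3: separating the variables.* Return to an arbitrary tuple. For $u\in[0,\infty)^k$, let

$$
\delta(x,u)=1-\sum_{j=1}^k\frac{u_j}{c_j(x)} .
$$

The substitution $u_j=c_j\tau_j$ in Eq. (2.2) gives

$$
c_1\cdots c_k\,f[c_0\nu_\emptyset,c_1\beta_1,\dots,c_k\beta_k]
=\int_{\delta(x,u)\ge0}f^{(k)}\Big(c_0\nu_\emptyset\,\delta(x,u)+\sum_{j=1}^ku_j\beta_j\Big)\,du .
\tag{4.11}
$$

Write $x=(y,z)$ with $y\in[d]^K$ and $z\in[d]^{K^c}$. By Eqs. (4.10) and (4.11), $\operatorname{tr}\Theta_{\mathbf I}=\sum_z\int_{[0,\infty)^k} G(z,u)\,du$, where

$$
G(z,u)=\sum_{y:\,\delta(x,u)\ge0}\ \sum_{\beta_1,\dots,\beta_k}
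f^{(k)}\Big(b_y+\sum_{j=1}^ku_j\beta_j\Big)\,
\langle y|S_1P^1_{\beta_1}\cdots S_kP^k_{\beta_k}|y\rangle
$$

and $b_y=c_0(x)\nu_\emptyset\,\delta(x,u)$.

Fix $z$ and $u$, and let $\bar x$ be $z$ padded with the letter $1$ on $K$. For every $y$ and $j$ we have $c_j(x)\le c_j(\bar x)=w(z)$, and hence $\delta(x,u)\le\delta(\bar x,u)$. Thus $G(z,u)=0$ if $\delta(\bar x,u)<0$. Otherwise, Eq. (4.1) shows that every argument of $f^{(k)}$ in $G(z,u)$ lies in $[0,\xi]$, where

$$
\xi=w(z)\nu_\emptyset\,\delta(\bar x,u)+\sum_{j=1}^ku_ja_{K_j}.
$$

Apply Lem. C.1 to $f^{(k)}$ on $[0,\xi]$. It provides a positive measure $\sigma$ of total mass $f^{(k)}(\xi)$ such that

$$
G(z,u)=\int_{\mathbb R}e^{-i\omega\xi}\,
\operatorname{tr}\Big(C_\omega\,S_1e^{i\omega u_1A_{K_1}}\cdots S_ke^{i\omega u_kA_{K_k}}\Big)\,d\sigma(\omega).
\tag{4.12}
$$

Here $C_\omega=\sum_{y:\,\delta(x,u)\ge0}e^{i\omega b_y}|y\rangle\langle y|$ is a contraction on $K$.

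*Step 4: applying the overlap lemma.* Let $R_0=1$ and $R_j=R_{j-1}S_je^{i\omega u_jA_{K_j}}$, an operator on $K_j$. We claim that $\|R_j\|_1\le1$. Since $K_j\setminus I_j\subseteq K_{j-1}$, the factors of $W$ in $S_j$ can be absorbed into $R_{j-1}$ without increasing its trace norm. Lem. A.1 then gives $\|R_{j-1}S_j\|_1\le\|R_{j-1}\|_1$. The exponential is a unitary on $K_j$, so the claim follows by induction.

The trace in Eq. (4.12) therefore has modulus at most one, and $|G(z,u)|\le f^{(k)}(\xi)$. Integrate over the $u$ with $\delta(\bar x,u)\ge0$, using Eq. (4.11) with $x=\bar x$ and $\beta_j=a_{K_j}$. Summing over $z$ gives Eq. (4.9). ∎

**Corollary IV.7.** *Let $Q$ be any state and let $\mu$ have depth $\ell$. For every real $p\ge\ell+1$, every $\gamma\ge0$ and every tuple of states,*

$$
\operatorname{tr}(X-\gamma)_+^p\le\operatorname{tr}(X_\star-\gamma)_+^p .
\tag{4.13}
$$

*In particular, Eq. (1.2) holds for all $Q$ and $\mu$ when $p\ge n+1$. If every nonempty set in $\operatorname{supp}(\mu)$ omits at most $c$ qudits, it holds for all $Q$ and $n$ when $p\ge c+2$.*

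*Proof.* Take $f(v)=(v-\gamma)_+^p$. For $1\le k\le\ell$, its $k$th derivative is a positive multiple of $(v-\gamma)_+^{p-k}$, with $p-k\ge1$. Hence Thm. IV.6 applies. The remaining statements follow from the case $\gamma=0$ and the bounds on $\ell$ in Sec. III. ∎

**Remark IV.8.** For operators of equal trace, the validity of Eq. (4.13) with $p=1$ for all $\gamma\ge0$ is equivalent to majorization [9, Ch. II]. The counterexample of Song and Chen [5] is supported on the three two-element subsets of $[3]$, so it has depth two. On that support, Eq. (4.13) can therefore fail for $p=1$, while it always holds for $p\ge3$.

## V. Concluding remarks

We have extended the integer-order theorem of Alhejji and Knill to a half-line of real orders in every instance of the spin alignment problem. In particular, alignment maximizes the Schatten $p$-norm, and minimizes the Rényi entropy of order $p$, whenever

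$$
p\ge\min\left\{n+1,\ 2+\frac1{\sqrt{\ln(\lambda_1/\lambda_2)}}\right\},
$$

where the second entry is infinite if $\lambda_1=\lambda_2$. The following questions are left open.

1. (**Degenerate largest eigenvalue**) Is there a threshold independent of $n$ when $\lambda_1=\lambda_2$? The proof of Prop. IV.3 linearizes at one fixed aligned operator. In the degenerate case there is a continuum of aligned operators, and the choice among them would presumably have to depend on the free states.

2. (**Orders below two**) Our results do not settle the orders $1<p<2$ or the von Neumann entropy. Prop. IV.3 needs words of length at least two, with one part supplying the damping and the other the covering estimate.

3. (**The least order of majorization**) What is the least $p$ for which Eq. (4.13) holds for all $\gamma\ge0$ and all instances of depth $\ell$? For $\ell=2$ it lies in $(1,3]$. We do not know whether it must grow with $\ell$.

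## Appendix A: The overlap lemma

The following is the basic step in the overlap lemma of Alhejji and Knill [2, App. A]. We give a short proof to keep the paper self-contained.

**Lemma A.1.** *Let $R$ be an operator on $K$ and $S$ an operator on $I$. As an operator on $K\cup I$, their product satisfies $\|RS\|_1\le\|R\|_1\|S\|_1$.*

*Proof.* By the singular value decomposition and the triangle inequality, we may take $R=|a\rangle\langle b|$ and $S=|c\rangle\langle e|$ with unit vectors. Expand in an orthonormal basis of the qudits in $K\cap I$:

$$
|b\rangle=\sum_j|j\rangle|b_j\rangle,\qquad |c\rangle=\sum_j|j\rangle|c_j\rangle .
$$

Here $|b_j\rangle$ is a vector on $K\setminus I$ and $|c_j\rangle$ is a vector on $I\setminus K$. Then

$$
RS=\sum_j\big(|a\rangle\otimes|c_j\rangle\big)\big(\langle b_j|\otimes\langle e|\big).
$$

By the Cauchy–Schwarz inequality, $\|RS\|_1\le\sum_j\|b_j\|\,\|c_j\|\le1$. ∎

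## Appendix B: On the part of a set missed by a random union

**Lemma B.1.** *Let $I_1,\dots,I_t$, with $t\ge1$, be independent and identically distributed random subsets of $[n]$, and let $g(V)=\Pr(I_1\cap V=\emptyset)$. Fix $F\subseteq[n]$ and put $U=F\setminus(I_1\cup\dots\cup I_t)$. For $0<\kappa<1$ and $\varepsilon,\eta>0$,*

$$
\mathbb E\left[\frac{\varepsilon^{|U|}\,\eta^{|F\setminus U|}}{g(U)^\kappa}\right]
\le\big(\varepsilon^{t/\kappa}+\eta^{t/\kappa}\big)^{\kappa|F|/t}.
$$

*Proof.* Let $P(V)=\Pr(U=V)$. If $U=V$, then all $t$ sets avoid $V$, so $P(V)\le g(V)^t$. Hence $g(V)^{-\kappa}\le P(V)^{-\kappa/t}$ whenever $P(V)>0$. By this bound and Hölder's inequality, the expectation is at most

$$
\sum_{V\subseteq F}P(V)^{1-\kappa/t}\,\varepsilon^{|V|}\eta^{|F\setminus V|}
\le\Big(\sum_{V\subseteq F}P(V)\Big)^{1-\kappa/t}
\Big(\sum_{V\subseteq F}\varepsilon^{t|V|/\kappa}\,\eta^{t|F\setminus V|/\kappa}\Big)^{\kappa/t}.
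$$

The first sum on the right is one, and the second is $(\varepsilon^{t/\kappa}+\eta^{t/\kappa})^{|F|}$. ∎

## Appendix C: A Fourier representation of increasing convex functions

Fourier transforms are a standard way of separating the variables in a divided difference; see, for example, Ref. [12]. The proof of Thm. IV.6 needs a representation that loses no constant factor, and we obtain one from Pólya's criterion [13]. The criterion states that a continuous even function $\psi:\mathbb R\to\mathbb R$ which is convex on $[0,\infty)$ and tends to zero at infinity has the form $\psi(v)=\int e^{i\omega v}\,d\sigma_0(\omega)$, where $\sigma_0$ is a positive measure of mass $\psi(0)$.

**Lemma C.1.** *Let $\xi\ge0$, and let $\phi:[0,\xi]\to\mathbb R$ be continuous, nonnegative, nondecreasing and convex. There is a positive measure $\sigma$ on $\mathbb R$ of total mass $\phi(\xi)$ such that*

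$$
\phi(v)=\int_{\mathbb R}e^{i\omega(v-\xi)}\,d\sigma(\omega)\qquad\text{for all }v\in[0,\xi].
$$

*Proof.* Define $\psi(v)=\phi\big((\xi-|v|)_+\big)-\phi(0)$. This function is continuous and even, and it vanishes for $|v|\ge\xi$. On $[0,\infty)$ it is a nondecreasing convex function of a convex function, so it is convex. Let $\sigma_0$ be the measure given by Pólya's criterion, and obtain $\sigma$ by adding a point mass $\phi(0)$ at $\omega=0$. The total mass is $\psi(0)+\phi(0)=\phi(\xi)$. The formula follows because $\phi(v)=\psi(v-\xi)+\phi(0)$ on $[0,\xi]$. ∎
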